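# POINTWISE ADAPTIVE CONFIDENCE INTERVALS AND THE DIMENSION OF THE SET WHERE THEY FAIL

Claude

*Autonomous unpublished manuscript*

We determine, up to a logarithmic factor and without any self-similarity assumption, how short confidence intervals for $f(x)$ can be in the white noise model when they may fail only on a set of points $x$ of Hausdorff dimension $D$. An iterated form of block thresholding attains the optimal length for every profile of local regularity. Over a Hölder ball of regularity $s$, any gain on the nonadaptive rate at points of regularity $t>s$ forces failure, for some function, on a set of dimension at least $(s+t)/(2t)$. Above this threshold the optimal rate is explicit and goes through infinitely many phases.

*AMS subject classifications.* 62G15, 62C20, 28A78, 42C40.

*Key words and phrases.* Adaptive confidence interval, block thresholding, Gauss quadrature, Hausdorff dimension, self-similarity.

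## 1. Introduction

Wavelet thresholding estimates a curve at each point almost as well as if its regularity at that point were known. One would like error bars with the same property, short where the curve is smooth and long only near its singularities. This is impossible if coverage is required for all functions of regularity $s$ and at all points. The expected length is then at least of order $n^{-s/(2s+1)}$, even at $f=0$; see Low (1997) and Cai and Low (2004).

One way around this obstruction was found by Picard and Tribouley (2000). They built adaptive intervals under a self-similarity condition, which asks that the wavelet coefficients above the point be large often enough. Conditions of this kind underlie the theory of adaptive bands [Giné and Nickl (2010), Hoffmann and Nickl (2011), Bull (2012), Chernozhukov, Chetverikov and Kato (2014) and, for local adaptation, Patschkowski and Rohde (2019)]. Another way is to ask for coverage only on most of the domain, in the sense of Lebesgue measure [Wahba (1983), Hall and Horowitz (2013)]. Cai, Low and Ma (2014) showed that one can then adapt to a global regularity between $s$ and $2s$, as for $L_2$-balls [Robins and van der Vaart (2006)].

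Self-similarity cannot be checked from the data, and its constants must be known [Armstrong (2021)]. A set of small Lebesgue measure, on the other hand, can be much larger than the thin sets on which irregular signals usually have their singularities. So a basic question remains. *If self-similarity is not assumed, at how many points must an adaptive interval be wrong?*

We answer it by finding the trade-off between the length of the intervals and the Hausdorff dimension $D$ of the set where they fail. The answer has two parts.

*An ideal length at every point.* To each function $f$ and point $x$ we attach a number $w_n(f,x)$, computed by a one-line recursion from the wavelet coefficients around $x$. For each $D$, one procedure attains it for all $(f,x)$, up to a power of $\log n$. No procedure can improve on it uniformly over the pairs that are at least as regular as $(f,x)$.

*An explicit law for the dimension.* Suppose that $f$ is known to have global regularity $s$, and that it has an unknown regularity $t>s$ at $x$. Put $\omega=1/(4t+1)$ and $u_i=\omega+\dots+\omega^i$. Up to a logarithmic factor, the optimal length is $n^{-r}$, where

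$$
r=r(D,t)=\frac{s}{2s+1-\gamma},\qquad \gamma=\max\Big\{0,\ \sup_{i\ge1}\frac{2(t-s)u_i-(1-D)}{i-u_i}\Big\}. \tag{1}
$$

Nothing is gained until $D$ exceeds $(s+t)/(2t)$. At $D=1$ one obtains the usual rate for a regularity equal to the harmonic mean of $s$ and $t$. The bound of Low corresponds to $D=0$, and the range of Cai, Low and Ma to $D=1$ with globally smooth functions. We know of no earlier result for $0<D<1$.

The difficulty comes from coefficients that lie below the noise level and still matter for $f(x)$. None of them can be detected individually, but their number can be bounded. When $D=1$, the energy of blocks is enough for this. When $D<1$, a few harmful coefficients can be masked by many smaller ones. We therefore remove the blocks of large energy, test the fourth powers of the remaining coefficients on longer blocks, then the sixth powers on still longer blocks, and so on. For the lower bound, the same block lengths define a Jacobi matrix. Its spectral measure is a least favorable prior, and its successive Gauss quadratures turn a function drawn from this prior, undetectably, into one that is regular at a prescribed point.

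Several ingredients are borrowed. Block thresholding is due to Hall, Kerkyacharian and Picard (1998), and the comparison with an ideal quantity follows Donoho and Johnstone (1994). Hermite polynomials and moment matching are standard for nonsmooth functionals and tolerant tests [Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), Kania, Manole, Wasserman and Balakrishnan (2025)]. For Gauss quadrature see Golub and Welsch (1969), and for its use with Gaussian mixtures, Wu and Yang (2020).

Section 2 gives the model and the notion of coverage. The intervals are constructed in Section 3, and the ideal length is defined in Section 4. The theorems are stated in Section 5 and proved in Section 6. Appendix A constructs the priors, Appendix B proves the properties of Section 4, and Appendix C contains the deviation inequalities.

## 2. Model

Let $\mathbb T=\mathbb R/\mathbb Z$ and $N\ge1$. Let $\phi$ and $\psi$ be a Daubechies scaling function and wavelet of class $C^N$, both supported in $[0,S]$ [Daubechies (1992)]. The wavelet is orthogonal to polynomials of degree less than $N$. Fix $j_0$ with $2^{j_0}>S$. We use the periodized basis $\phi_{j_0k}$, $\psi_{jk}$, where $j\ge j_0$ and $0\le k<2^j$. The support of $\psi_{jk}$ lies in the arc $\Delta_{jk}=[k2^{-j},(k+S)2^{-j}]$.

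Write $\beta_{jk}=\int f\psi_{jk}$. For known $s,M>0$, the parameter space is the Hölder ball

$$
L_s(M)=\{f \text{ continuous}:\ |\beta_{jk}|\le M2^{-j(s+1/2)}\text{ for all } j\ge j_0,\ k\}.
$$

Unless otherwise stated, $C$ and $c$ are positive constants depending only on the basis, $s$ and $M$.

**2.1. White noise model.** For $n\ge2$ we observe
$$dY(x)=f(x)\,dx+n^{-1/2}dW(x),\qquad x\in\mathbb T.$$

Let $J$ be the smallest integer not less than $\max\{5,j_0,\log_2n,(2s)^{-1}\log_2n\}$. Put $\sigma^2=(J+1)/n$ and $\theta_{jk}=\beta_{jk}/\sigma$.

We split the observation into $J+1$ parts. For each $(j,k)$ with $j\le J$, draw independent standard Gaussian variables $\zeta_0,\dots,\zeta_J$, with average $\bar\zeta$, and set
$$Z_{jk}(i)=\sigma^{-1}\int\psi_{jk}\,dY+\zeta_i-\bar\zeta,\qquad i=0,\dots,J .$$
Computing covariances shows that the $Z_{jk}(i)$ are independent $N(\theta_{jk},1)$ variables. The scaling coefficients are split in the same way.

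**2.2. Coverage outside a set of dimension $D$.** A *procedure* is a family of intervals $I(x)$, $x\in\mathbb T$, possibly randomized, and jointly measurable in $x$ and the data. Fix $D\in[0,1]$. Let $\mathscr M_D$ be the set of Borel measures $\mu$ on $\mathbb T$ such that $\mu(\Delta)\le|\Delta|^D$ for every arc $\Delta$ of positive length, including $\mathbb T$.

A procedure is called *$D$-honest with error $\alpha$* if

$$
\sup_{f\in L_s(M)}\ \sup_{\mu\in\mathscr M_D}\int P_f\big(f(x)\notin I(x)\big)\,d\mu(x)\le\alpha. \tag{2}
$$

For $D=0$ this is coverage at every point, and for $D=1$ it is average coverage. The link with the Hausdorff measure $\mathscr H^D$ is Frostman's lemma: a Borel set $E$ has $\mathscr H^D(E)>0$ if and only if $\mu(E)>0$ for some $\mu\in\mathscr M_D$ [Mattila (1995), Theorem 8.8; the case $D=0$ is trivial].

## 3. Confidence intervals

Let $\alpha\in[1/n,1)$, and put
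$$\lambda=30J^{3/2},\qquad \kappa=\lambda J(12S/\alpha)^{1/2}.$$
Let $H_q$ be the monic Hermite polynomial of degree $q$, so that $EH_q(Z)=\theta^q$ when $Z\sim N(\theta,1)$.

**3.1. Iterated block thresholding.** Fix a level $j\le J$. The letter $l$ always denotes a power of two between $1$ and $2^j$. The *blocks of length $l$* are the sets of $l$ consecutive indices that partition $\{0,\dots,2^j-1\}$. A *chain* is a sequence $1<l_1<\dots<l_i$.

We start from $A_j(\varnothing)=\{k:|Z_{jk}(0)|\le2J\}$. Given $A_j(l_1,\dots,l_{i-1})$, we compute for each block $Q$ of length $l_i$ the statistic

$$
T_j(l_1,\dots,l_i;Q)=\sum_{k\in Q\cap A_j(l_1,\dots,l_{i-1})}H_{2i}\big(Z_{jk}(i)\big). \tag{3}
$$

The set $A_j(l_1,\dots,l_i)$ is obtained from $A_j(l_1,\dots,l_{i-1})$ by removing all blocks $Q$ for which (3) exceeds $2\lambda^{2i}l_i^{1/2}$. This is done for every chain.

**3.2. Intervals for the coefficients.** For $j\le J$ we consider the following candidate intervals for $\beta_{jk}$:

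1. the interval with center $0$ and radius $M2^{-j(s+1/2)}$;
2. the interval with center $\sigma Z_{jk}(0)$ and radius $\sigma J$;
3. for each chain such that $k\in A_j(l_1,\dots,l_i)$, the interval with center $0$ and radius $\sigma\kappa\,\big(2^{j(1-D)}l_i^{-1/2}\big)^{1/(2i)}$.

We keep a shortest candidate, and call its center $\hat\beta_{jk}$ and its radius $\rho_{jk}$. For $j>J$ we use the first candidate. For the scaling coefficients we use the second, with centers $\hat\beta_k$.

**3.3. Intervals for the curve.** Put

$$
\hat f=\sum_k\hat\beta_k\phi_{j_0k}+\sum_{j,k}\hat\beta_{jk}\psi_{jk},\qquad 
\hat\rho=\sigma J\sum_k|\phi_{j_0k}|+\sum_{j,k}\rho_{jk}|\psi_{jk}|,
$$
$$\hat I_{n,\alpha}(x)=[\hat f(x)-\hat\rho(x),\ \hat f(x)+\hat\rho(x)].$$

The center is a thresholding estimator. The construction uses $s$, $M$, $D$ and $\alpha$, and no information about local regularity.

## 4. Local regularity and the ideal length

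**4.1. Profiles.** Let $d_{jk}(x)=1+2^j\operatorname{dist}(x,\Delta_{jk})$, which lies in $[1,2^j]$. We use two elementary facts:

$$
\#\{k:d_{jk}(x)\le l\}\le(S+1)l;\qquad \psi_{jk}(x)\ne0,\ |k'-k|<l\ \Longrightarrow\ d_{jk'}(x)\le l. \tag{4}
$$

A *profile at level $j$* is a nonnegative nondecreasing function $b$ on $\{1,2,4,\dots,2^j\}$. The profile of $f$ at $x$ is
$$b_j^{f,x}(l)=\max\{|\beta_{jk}|:d_{jk}(x)\le l\}.$$
Bounds on these quantities define the two-microlocal spaces [Jaffard (1991)].

We write $(g,y)\preceq(f,x)$ if $b_j^{g,y}\le b_j^{f,x}$ for all $j$. This says that $g$ is at least as regular at $y$ as $f$ is at $x$. We denote by $\mathscr G_j(b,y)$ the set of $g\in L_s(M)$ that are linear combinations of the wavelets of level $j$ and satisfy $b_j^{g,y}\le b$.

**4.2. The ideal length.** Given a profile $b$ at level $j$, let $B(l)=\min\{1,n^{1/2}b(l)\}$. The ideal block lengths are

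$$
l_0=1,\qquad l_i=\max\{l\le2^j:\ l\,B(l)^4\le l_{i-1}\},\quad i\ge1. \tag{5}
$$

We then put

$$
a_j(b)=\min\Big\{1,\ \inf_{i\ge1}\big(2^{j(1-D)}l_i^{-1/2}\big)^{1/(2i)}\Big\},\qquad 
w_{n,j}(b)=\min\big\{M2^{-js},\ (2^j/n)^{1/2}a_j(b)\big\}. \tag{6}
$$

The *ideal length* is
$$w_n(f,x)=\max_{j\ge j_0}w_{n,j}\big(b_j^{f,x}\big).$$

By induction in (5), a smaller profile gives longer blocks. Hence $w_{n,j}(b)$ is nondecreasing in $b$, and $w_n$ is nondecreasing for $\preceq$. Since $a_{j_0}\ge2^{-j_0/4}$, we always have $w_n(f,x)\ge cn^{-1/2}$.

**4.3. Pointwise Hölder classes.** For $s<t\le N$ and $K>0$, let $\mathscr P_t(K)$ be the set of pairs $(f,x)$ such that $f\in L_s(M)$ and, for some polynomial $P$ of degree less than $t$,
$$|f(z)-P(z)|\le K|z-x|^t\quad\text{for all } z\in\mathbb R.$$
Here $f$ is extended periodically. The corresponding profile is $b_j^K(l)=K2^{-j(t+1/2)}l^t$.

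**4.4. Properties.** The following facts are proved in Appendix B. In Properties 3 and 4 the constants may depend on $t$, and in Property 4 also on $K$.

PROPERTY 1. *There is $c_\psi>0$ such that $\max_k|\psi_{jk}(y)|\ge c_\psi2^{j/2}$ for all $y$ and $j\ge j_0$.*

PROPERTY 2. *The numbers $c_i=(l_{i-1}/l_i)^{1/4}$ given by* (5) *are nondecreasing in $i$, and equal $1$ for $i>j$. If $l_i<2^j$, then $B(2l_i)>2^{-1/4}c_i$.*

PROPERTY 3. *If $(f,x)\in\mathscr P_t(K)$, then $b_j^{f,x}\le b_j^{CK}$ for all $j$. If $g\in\mathscr G_j(b_j^K,y)$, then $(g,y)\in\mathscr P_t(CK)$.*

PROPERTY 4. *Let $r=r(D,t)$ be given by* (1). *Then $w_{n,j}(b_j^K)\le Cn^{-r}$ for all $j$. There are levels $j_n\to\infty$ such that $w_{n,j_n}(b^K_{j_n})\ge cn^{-r}$ for large $n$.*

## 5. Main results

THEOREM 1. *Let $D\in[0,1]$, $\alpha\in[1/n,1)$ and $f\in L_s(M)$. With $P_f$-probability at least $1-1/(2n)$:*

(i) *the set $\{x:f(x)\notin\hat I_{n,\alpha}(x)\}$ is contained in a finite union of arcs $\Delta$ with $\sum|\Delta|^D\le\alpha/2$;*

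(ii) *for all $x$, $\ |\hat I_{n,\alpha}(x)|\le C\alpha^{-1/2}(\log n)^4\,w_n(f,x)$.*

*The procedure is $D$-honest with error $\alpha$, and the bound in* (ii) *also holds for $E_f|\hat I_{n,\alpha}(x)|$.*

THEOREM 2. *Let $D\in[0,1]$ and $\alpha<1/2$. There is $c>0$, depending only on $D$, $\alpha$ and the basis, such that every $D$-honest procedure with error $\alpha$ satisfies, for all $n$, all $j\ge j_0$ and all profiles $b$,*

$$
\sup_y\ \sup_{g\in\mathscr G_j(b,y)}E_g|I(y)|\ge c\,w_{n,j}(b). \tag{7}
$$

*In particular, for every $f\in L_s(M)$ and every $x$,*
$$\sup_{(g,y)\preceq(f,x)}E_g|I(y)|\ge c\,w_n(f,x).$$

The next theorem concerns a fixed function and fixed points. For a sequence of procedures $I_n$, define the exceptional set
$$\mathscr E(f)=\Big\{x:\ \limsup_{n\to\infty}P_f\big(f(x)\notin I_n(x)\big)>0\Big\}.$$

THEOREM 3. *Let $D\in[0,1]$.*

(i) *There is a sequence of procedures such that $\mathscr H^D(\mathscr E(f))=0$ for every $f\in L_s(M)$ and, for all $t\in(s,N]$ and $K>0$,*
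$$\sup_{(f,x)\in\mathscr P_t(K)}E_f|I_n(x)|=O\big((\log n)^5\,n^{-r(D,t)}\big).$$

(ii) *Let $I_n$ be any sequence of procedures. Suppose that, for some $t\in(s,N]$ and all $K>0$, this supremum is $o(n^{-r(D,t)})$. Then there is $f\in L_s(M)$ such that*
$$\mathscr H^D\Big\{x:\ \limsup_{n\to\infty}P_f\big(f(x)\notin I_n(x)\big)\ge\tfrac14\Big\}>0 .$$

REMARKS. Theorems 1 and 2, with Properties 3 and 4, show that the minimax expected length of $D$-honest intervals over $\mathscr P_t(K)$ lies between constant multiples of $n^{-r(D,t)}$ and $(\log n)^4n^{-r(D,t)}$.

Theorem 3 can be read as a formula for the dimension. Let
$$\frac{s}{2s+1}<r\le\frac{2st}{4st+s+t},\qquad\gamma=2s+1-\frac sr .$$
Consider all sequences of procedures whose maximal expected length on each $\mathscr P_t(K)$ is at most $n^{-r+o(1)}$. Inverting (1), we obtain

$$
\min_{(I_n)}\ \sup_{f\in L_s(M)}\dim_H\mathscr E(f)=1-\max_{i\ge1}\big\{(2t-2s+\gamma)u_i-i\gamma\big\}. \tag{8}
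$$

The maximum is attained at the index $i$ for which $\omega^{i+1}\le\gamma/(2t-2s+\gamma)\le\omega^i$. This ratio ranges over $(0,\omega]$, so every $i\ge1$ occurs. In the $i$th phase the optimal length is reached after $i$ rounds of thresholding.

As $r$ decreases to $s/(2s+1)$, the dimension (8) tends to $(s+t)/(2t)$, which exceeds $1/2$. By Theorem 3(ii), failure on a set of that dimension is already forced by a length $o(n^{-s/(2s+1)})$. Thus no adaptation is possible if only a finite or countable set of points may be excluded.

At the other end, $r(1,t)=2st/(4st+s+t)$. Exponents of a similar form arise in pointwise variance estimation [Shen, Gao, Witten and Han (2020)]. Since $r(1,t)<t/(2t+1)$, intervals that shrink at the local estimation rate must fail, for some $f$, on a set of positive Lebesgue measure.

For $f=0$ we have $l_1=2^j$. Hence $w_n(0,x)$ is of order $n^{-r_0}$, where
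$$r_0=\frac{s}{2s+\min\{1,\,3/2-D\}}.$$
So Low's obstruction persists, even at $f=0$, for all $D\le1/2$, and only for those $D$. If $f\in L_s(M)\cap L_t(K)$ and $t'=t-(1-D)/2>0$, the term $i=1$ of (6) gives $w_n(f,x)=O(n^{-r_0}+n^{-t'/(2t'+1)})$. For $D=1$ this recovers the range of adaptation $[s,2s]$.

Picard and Tribouley observed that, under self-similarity, their loss is the same for local, block and global thresholding. Without self-similarity, the block lengths (5) determine the polynomial rate, and they depend on both the level and the point.

We do not claim that the powers of $\log n$ are sharp. The constants were chosen to shorten the proofs, the coverage is conservative, and only the white noise model is treated.

## 6. Proofs of theorems

### 6.1. Preliminaries

**6.1.1. Deviations of the block statistics.** Let $\Omega_0$ be the event that all variables of part $0$ of the sample, including those for the scaling coefficients, are within $J$ of their means. Let $\Omega$ be the event that $\Omega_0$ holds and that, for all levels $j\le J$, chains and blocks,

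$$
\Big|T_j(l_1,\dots,l_i;Q)-\sum_{k\in Q\cap A_j(l_1,\dots,l_{i-1})}\theta_{jk}^{2i}\Big|\le\lambda^{2i}l_i^{1/2}. \tag{9}
$$

PROPOSITION 1. *For every $f$, $P_f(\Omega)\ge1-1/(2n)$.*

**6.1.2. Least favorable priors.** Fix a level $j$ and put $m=2^j$. Let $k(y)$ be the smallest index maximizing $|\psi_{jk}(y)|$. Given a probability $\pi$ on $\mathbb R$ and $h>0$, let $v=(v_k)_{k<m}$ have independent coordinates with law $\pi$. Write $\mathbb E$ for expectation over $v$, and put

$$
g_v=n^{-1/2}\sum_kv_k\psi_{jk},\qquad p=\pi(|v_0|>h/2),\qquad \xi_v(y)=p^{-1}1_{\{|v_{k(y)}|>h/2\}}.
$$

PROPOSITION 2. *Let $\eta\in(0,1)$ and $\Lambda\ge1$. There is $c_*>0$, depending only on $\eta$, $\Lambda$ and the basis, with the following property. For all $n$, $j$ and profiles $b$, with $w=w_{n,j}(b)$, one can choose $h$ and a finitely supported $\pi$ such that:*

(i) *$g_v\in L_s(M)$ almost surely, and*
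$$\text{either } p=1,\qquad\text{or } D<1\text{ and } p\ge\Lambda m^{D-1}; \tag{10}$$

(ii) *if $F$ is continuous, $y\in\mathbb T$, and $E_{F+g}|I(y)|\le\eta c_*w$ for all $g\in\mathscr G_j(b,y)$, then*
$$e_v(y)=P_{F+g_v}\big\{\operatorname{dist}\big(F(y)+g_v(y),I(y)\big)>c_*w/2\big\}$$
*satisfies $\mathbb E[\xi_v(y)e_v(y)]\ge(1-3\eta)/2$.*

**6.1.3. Random Frostman measures.**

PROPOSITION 3. *Let $\eta\in(0,1)$ and $V\ge1$. There is $\Lambda=\Lambda(\eta,V,D,S)\ge1$ such that the following holds under* (10). *Let $\nu$ be a measure with density at most $V$, and let $d\nu_v=\xi_v\,d\nu$. Then:*

(i) *for each Borel set $E$, $\nu_v(E)$ has mean $\nu(E)$ and variance at most $\eta$;*

(ii) *with probability at least $1-\eta$, $\ \nu_v(\Delta)\le\nu(\Delta)+\eta|\Delta|^D$ for all arcs $\Delta$.*

Proposition 2 is proved in Appendix A, and Propositions 1 and 3 in Appendix C.

### 6.2. Proof of Theorem 1

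We work on $\Omega$. By (9) and the removal rule, for every chain and every block $Q$ of length $l_i$,

$$
\sum_{k\in Q\cap A_j(l_1,\dots,l_i)}\theta_{jk}^{2i}\le3\lambda^{2i}l_i^{1/2}. \tag{11}
$$

*Coverage.* Candidates of the first two kinds contain the true coefficient. Fix a level and a chain with $i$ terms. Summing (11) over the $2^j/l_i$ blocks, we see that the number of $k\in A_j(l_1,\dots,l_i)$ whose third candidate misses $\beta_{jk}$ is at most
$$\frac{3\lambda^{2i}\,2^jl_i^{-1/2}}{\kappa^{2i}\,2^{j(1-D)}l_i^{-1/2}}=3\cdot2^{jD}(\lambda/\kappa)^{2i}.$$

Collect the arcs $\Delta_{jk}$ of all these indices, over all levels and chains. Each has length $S2^{-j}$. There are at most $J$ levels, each with at most $J^i$ chains with $i$ terms. Therefore
$$\sum|\Delta_{jk}|^D\le3SJ\sum_{i\ge1}(J\lambda^2/\kappa^2)^i=3SJ\sum_{i\ge1}\Big(\frac{\alpha}{12SJ}\Big)^i\le\frac\alpha2 .$$

If $x$ lies outside these arcs, every coefficient contributing to $f(x)$ lies in its interval, so $f(x)\in\hat I_{n,\alpha}(x)$. This proves (i). By Fubini's theorem and Proposition 1, the integral in (2) is at most $\alpha/2+1/(2n)\le\alpha$.

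*Length.* Fix $x$, $j\le J$ and $k$ with $\psi_{jk}(x)\neq0$. Let $l_i$ and $a_j$ be those of the profile $b_j^{f,x}$. We claim that

$$
\rho_{jk}\le\sigma\kappa a_j. \tag{12}
$$

If $a_j=1$, the second candidate gives (12). Suppose that $a_j<1$. By Property 2, the sequence $l_i$ increases strictly up to some index $i_0\ge1$ and is then constant. The infimum in (6) is therefore attained at some $i\le i_0$. It suffices to show that $k\in A_j(l_1,\dots,l_i)$ for all $i\le i_0$.

Let $Q_i$ be the block of length $l_i$ containing $k$. For $1\le i\le i_0$ we have $B(l_i)^4\le l_{i-1}/l_i<1$. By (4),

$$
\theta_{jk'}^2\le(l_{i-1}/l_i)^{1/2}\quad\text{for all }k'\in Q_i. \tag{13}
$$

In particular $|Z_{jk}(0)|\le J+1$, so $k\in A_j(\varnothing)$.

The block $Q_i$ consists of $l_i/l_{i-1}$ blocks of length $l_{i-1}$. We apply (11) at step $i-1$ to each of them; for $i=1$ this only says that a block of length $1$ contains at most $3$ indices. With (13), this gives
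$$\sum_{k'\in Q_i\cap A_j(l_1,\dots,l_{i-1})}\theta_{jk'}^{2i}\le\Big(\frac{l_{i-1}}{l_i}\Big)^{1/2}\frac{l_i}{l_{i-1}}\,3\lambda^{2i-2}l_{i-1}^{1/2}\le\lambda^{2i}l_i^{1/2}.$$
By (9), the block $Q_i$ is not removed. Induction on $i$ proves (12).

We also have $\rho_{jk}\le M2^{-j(s+1/2)}$, $\sum_k|\psi_{jk}(x)|\le C2^{j/2}$ and $\sigma\kappa\le C\alpha^{-1/2}J^3n^{-1/2}$. So each level $j\le J$ contributes at most $C\alpha^{-1/2}J^3w_n(f,x)$ to $\hat\rho(x)$. The scaling coefficients and the levels $j>J$ together contribute at most $CJ^{3/2}n^{-1/2}$. Since $J\le C\log n$ and $w_n\ge cn^{-1/2}$, (ii) follows.

Finally, $\hat\rho\le C$ on the whole sample space. Hence $\Omega^c$ contributes at most $C/n$ to the expected length. □

### 6.3. Proof of Theorem 2

Choose $\eta$ so small that
$$(1+\eta)\alpha+(2\eta)^{1/2}<(1-3\eta)/2 .$$
Let $\nu$ be Lebesgue measure. Take $\Lambda$ from Proposition 3 with $V=1$, and then $c_*$, $\pi$ and $h$ from Proposition 2.

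Suppose that the left side of (7) is at most $\eta c_*w_{n,j}(b)$. Proposition 2 with $F=0$, integrated in $y$, gives
$$\mathbb E\int e_v\,d\nu_v\ge(1-3\eta)/2.$$

On the event of Proposition 3(ii), the measure $\nu_v/(1+\eta)$ belongs to $\mathscr M_D$. Since $g_v\in L_s(M)$, honesty gives $\int e_v\,d\nu_v\le(1+\eta)\alpha$ on this event. By the Cauchy–Schwarz inequality, its complement contributes at most $(\eta\,\mathbb E\nu_v(\mathbb T)^2)^{1/2}\le(2\eta)^{1/2}$ to the expectation. This contradicts the choice of $\eta$ and proves (7).

The last assertion follows because $g\in\mathscr G_j(b_j^{f,x},y)$ implies $(g,y)\preceq(f,x)$. □

### 6.4. Proof of Theorem 3(i)

For $2^q\le n<2^{q+1}$ with $q\ge4$, add independent noise to reduce $n$ to $2^q$. Let $I_n$ be the interval $\hat I_{2^q,q^{-2}}$ computed from these data. Theorem 1 and Properties 3 and 4 give the bound on the length.

The law of $I_n$ depends on $n$ only through $q$. For $f\in L_s(M)$ and $\mu\in\mathscr M_D$,
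$$\int\sum_{q\ge4}P_f\big(f(x)\notin I_{2^q}(x)\big)\,d\mu(x)\le\sum_qq^{-2}<\infty .$$
Thus the Borel set $\mathscr E(f)$ is null for every $\mu\in\mathscr M_D$. By Frostman's lemma, $\mathscr H^D(\mathscr E(f))=0$. □

### 6.5. Proof of Theorem 3(ii)

We start from $F_0=0$ and Lebesgue measure $\mu_0$. For $q\ge1$ we construct a finite wavelet sum $F_q\in L_s(M)$, a measure $\mu_q$ with bounded density, an integer $n_q\ge q$, a compact set $E_q$ and a number $\delta_q>0$, such that:

(a) $\sup_\Delta\mu_q(\Delta)/|\Delta|^D<2$, $\ \mu_q(\mathbb T)>1/2$, and $\mu_q(E_{q'})>1/20$ for $1\le q'\le q$;

(b) $\|F_q-F_{q'}\|_\infty<\delta_{q'}$ for $1\le q'\le q$;

(c) if $\|f-F_q\|_\infty\le\delta_q$ and $x\in E_q$, then $P_f(f(x)\notin I_{n_q}(x))\ge1/4$.

Suppose that step $q-1$ is complete, and put $F=F_{q-1}$ and $\nu=\mu_{q-1}$. Let $G$ be the event that $\nu_v$ satisfies the inequalities which (a) states for $\mu_{q-1}$. These inequalities are strict and finite in number. By Proposition 3 and Chebyshev's inequality, the probability of $G^c$ is arbitrarily small when $\Lambda$ in (10) is large, uniformly in $n$ and $j$. Also $\mathbb E\nu_v(\mathbb T)^2\le5$. We can therefore fix $\Lambda$ so that
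$$\mathbb E[\nu_v(\mathbb T)1_{G^c}]\le1/100 .$$

Apply Proposition 2 with this $\Lambda$, with $\eta=1/100$, at the level $j=j_n$ of Property 4, and with the profile $b_j^1$. For large $n$, the level $j$ exceeds all levels occurring in $F$, so $F+g_v\in L_s(M)$.

The function $F$ is of class $C^N$. By Property 3, all pairs $(F+g,y)$ with $g\in\mathscr G_j(b_j^1,y)$ then belong to $\mathscr P_t(K)$, for some $K$ independent of $n$. Since $w=w_{n,j}(b_j^1)\ge cn^{-r(D,t)}$, the hypothesis of Proposition 2(ii) holds for all $y$ when $n$ is large. Hence
$$\mathbb E\int e_v\,d\nu_v\ge0.485\,\nu(\mathbb T).$$

Let $U_v=\{y:e_v(y)\ge1/3\}$. We have $\int e_v\,d\nu_v\le\nu_v(\mathbb T)/3+\nu_v(U_v)$, and therefore
$$\mathbb E[\nu_v(U_v)1_G]\ge0.15\,\nu(\mathbb T)-1/100>1/20 .$$
Choose $v\in G$ and a compact set $E_q\subset U_v$ with $\nu_v(E_q)>1/20$. Put
$$F_q=F+g_v,\qquad\mu_q=\nu_v,\qquad n_q=n,\qquad\delta_q=\min\{c_*w/2,\ n^{-1/2}/12\}.$$

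Then (a) holds. So does (b) if $n$ was taken large enough, because $\|g_v\|_\infty\le C2^{-js}$.

For (c), let $\|f-F_q\|_\infty\le\delta_q$. The total variation distance between $P_f$ and $P_{F_q}$ is at most $n^{1/2}\delta_q\le1/12$. Moreover, $\operatorname{dist}(F_q(x),I_n(x))>c_*w/2$ implies $f(x)\notin I_n(x)$. So the probability in (c) is at least $1/3-1/12=1/4$. This completes the construction.

The levels used increase strictly, so $F_q$ converges uniformly to some $f\in L_s(M)$. By (b), $\|f-F_q\|_\infty\le\delta_q$ for every $q$.

Let $\mu$ be a weak limit point of the $\mu_q$. Then $\mu/2\in\mathscr M_D$, and $\mu(E_q)\ge1/20$ because $E_q$ is closed. Consequently $\mu(\limsup_qE_q)\ge1/20$, and so $\mathscr H^D(\limsup_qE_q)>0$. By (c), at each point of this set the probability of noncoverage is at least $1/4$ for infinitely many $n$. □

## APPENDIX A: CONSTRUCTION OF THE PRIORS

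We prove Proposition 2. Let $l_i$ and $c_i$ be associated with $b$, and note that
$$(c_1\cdots c_i)^2=l_i^{-1/2}.$$
The number $\varepsilon\in(0,1/4]$ will be chosen in terms of $\eta$ and $S$. Put
$$a=\frac{(n/m)^{1/2}w}{10\Lambda^{1/2}},\qquad h=\varepsilon a,\qquad c_*=\frac{c_\psi\varepsilon}{20\Lambda^{1/2}} .$$
By (6), $a\le a_j(b)/(10\Lambda^{1/2})<1$ and $2h\le n^{1/2}M2^{-j(s+1/2)}$.

**A.1. The Jacobi matrix.** Let $R\ge0$ be the number of indices $i$ with $c_i<a$. Put $\tau_i=\varepsilon c_i$ for $i\le R$, and $\tau_{R+1}=h$. By Property 2,
$$\tau_1\le\dots\le\tau_{R+1},\qquad\tau_i\le\varepsilon c_i\le\varepsilon\quad(1\le i\le R+1).$$

For $0\le i\le R+1$, let $\Gamma_i$ be the symmetric tridiagonal matrix indexed by $\{0,\dots,i\}$, with zero diagonal and off-diagonal entries $\tau_1,\dots,\tau_i$. Let $\pi_i$ be its spectral measure at the first basis vector, so that
$$\int z^q\,d\pi_i(z)=(\Gamma_i^q)_{00}.$$
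We take $\pi=\pi_{R+1}$. The other $\pi_i$ are its Gauss quadratures.

The entry $(\Gamma_i^q)_{00}$ is a sum over the nearest-neighbor paths of length $q$ from $0$ to $0$ in $\{0,\dots,i\}$. The weight of a path is the product of the $\tau$'s on the edges it crosses, and there are at most $2^q$ paths.

Odd moments vanish, so each $\pi_i$ is symmetric. The measure $\pi_0$ is the point mass at $0$. For $i\ge1$, the row sums of $\Gamma_i$ show that $\pi_i$ is supported in $[-2\tau_i,2\tau_i]\subset[-2h,2h]$. In particular $g_v\in L_s(M)$.

**A.2. Proof of (10).** If $R=0$, then $\pi$ is uniform on $\{-h,h\}$ and $p=1$.

Let $R\ge1$, and put $\Theta=(\tau_1\cdots\tau_R)^2=\varepsilon^{2R}l_R^{-1/2}$. The weight of a closed path is the product of the squared weights of its upward steps, and its $i$th upward step has weight at most $\tau_i$. Hence
$$\int z^{2R}d\pi\le4^R\Theta .$$
Next, consider the path that climbs to $R$, makes $R+1$ round trips on the last edge, and returns to $0$. It gives the first inequality in
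$$\Theta h^{2R+2}\le\int z^{4R+2}d\pi\le(h/2)^{2R+2}\,4^R\Theta+(2h)^{4R+2}p .$$

By (6), $l_R^{-1/2}\ge m^{D-1}a_j(b)^{2R}$. It follows that
$$p\ge\frac3{16}\,\frac{l_R^{-1/2}}{(4a)^{2R}}\ge\frac3{16}\,m^{D-1}\Big(\frac{100\Lambda}{16}\Big)^R>\Lambda m^{D-1}.$$
As $p\le1$, this case can occur only if $D<1$.

**A.3. A prior that is regular at $y$.** For each $k$, let $i(k)$ be the number of $i\in\{1,\dots,R+1\}$ with $l_i<d_{jk}(y)$. Let $\Pi_y=\bigotimes_k\pi_{i(k)}$.

Under $\Pi_y$, we have $v_k=0$ if $i(k)=0$. If $i(k)=i\ge1$, then $l_i<m$, and every power of two $l\ge d_{jk}(y)$ is at least $2l_i$. For such $l$, Property 2 gives
$$|v_k|\le2\varepsilon c_i\le B(2l_i)\le n^{1/2}b(l).$$
Thus $g_v\in\mathscr G_j(b,y)$ almost surely under $\Pi_y$.

We now compare $\pi_i$ with $\pi$, for $i\le R$. The difference $D_q=\int z^{2q}d(\pi-\pi_i)$ is the total weight of the closed paths of length $2q$ that reach $i+1$. It vanishes for $q\le i$. Each such path crosses each of the first $i+1$ edges at least twice. So, for $q>i$,
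$$0\le D_q\le4^q(\tau_1\cdots\tau_{i+1})^2\varepsilon^{2(q-i-1)}\le(2\varepsilon)^{2q}\,l_{i+1}^{-1/2}.$$

Let $\Phi'$ be the standard Gaussian density. Since $\pi$ is symmetric and supported in $[-1,1]$,
$$(\pi*\Phi')(x)=\Phi'(x)\int\cosh(xz)e^{-z^2/2}d\pi(z)\ge e^{-1/2}\Phi'(x).$$
The expansion $\Phi'(x-z)=\Phi'(x)\sum_qH_q(x)z^q/q!$ and the orthogonality of the Hermite polynomials then give

$$
\chi^2(\pi_i*\Phi',\pi*\Phi')\le e^{1/2}\sum_{q>i}\frac{D_q^2}{(2q)!}\le\frac{(2\varepsilon)^{4(i+1)}}{l_{i+1}}. \tag{14}
$$

If $i(k)=i\le R$, then $d_{jk}(y)\le l_{i+1}$. By (4), there are at most $(S+1)l_{i+1}$ such indices $k$. Hence the sum of the divergences (14) over all coordinates is at most $32(S+1)\varepsilon^4$.

Let $\mathbf Q$ and $\mathbf Q_y$ be the mixtures of the laws $P_{F+g_v}$ under $\pi^{\otimes m}$ and $\Pi_y$. They differ only through the empirical coefficients of level $j$. After subtracting those of $F$ and multiplying by $n^{1/2}$, these are independent $N(v_k,1)$ variables given $v$. The Kullback divergence is additive and bounded by $\chi^2$, so Pinsker's inequality gives

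$$
\mathrm{TV}(\mathbf Q,\mathbf Q_y)\le4(S+1)^{1/2}\varepsilon^2. \tag{15}
$$

**A.4. Proof of (ii).** Changing one coordinate of $v$ within $[-2h,2h]$ changes $P_{F+g_v}$ by at most $2h\le2\varepsilon$ in total variation. Let $\mathbf Q^*$ be the mixture under $\pi^{\otimes m}$ conditioned on $|v_{k(y)}|>h/2$. Then $\mathrm{TV}(\mathbf Q^*,\mathbf Q)\le2\varepsilon$.

Choose $\varepsilon$ with $2\varepsilon+4(S+1)^{1/2}\varepsilon^2\le\eta$. By the hypothesis and Markov's inequality, $\mathbf Q_y(|I(y)|>c_*w)\le\eta$. With (15), this yields
$$\mathbf Q^*(|I(y)|\le c_*w)\ge1-2\eta .$$

Suppose that $|v_{k(y)}|>h/2$, and let $v'$ be $v$ with the sign of this coordinate reversed. By Property 1,
$$|g_v(y)-g_{v'}(y)|>c_\psi(m/n)^{1/2}h=2c_*w .$$
An interval of length at most $c_*w$ cannot be within $c_*w/2$ of both $F(y)+g_v(y)$ and $F(y)+g_{v'}(y)$. Since $\mathrm{TV}(P_{F+g_v},P_{F+g_{v'}})\le\eta$, we get
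$$e_v(y)+e_{v'}(y)\ge P_{F+g_v}(|I(y)|\le c_*w)-\eta .$$
The conditional law of $v$ is invariant under $v\mapsto v'$. Averaging with respect to it gives $2\,\mathbb E[\xi_v(y)e_v(y)]\ge1-3\eta$. □

## APPENDIX B: PROOFS OF THE PROPERTIES

**B.1. Proof of Property 1.** The function $\max_{k\in\mathbb Z}|\psi(y-k)|$ is continuous and periodic, so it suffices to show that it does not vanish. Suppose that it vanishes at $y$. The reconstruction formula then reduces to
$$\sqrt2\,\phi(2y-i)=\sum_kh_{i-2k}\,\phi(y-k),\qquad i\in\mathbb Z,$$
where the filter $(h_i)$ is supported in $\{0,\dots,S\}$ and $h_0h_S\ne0$.

Since $\sum_k\phi(y-k)=1$, there are a smallest index $k_1$ and a largest index $k_2$ with $\phi(y-k)\ne0$. The right side is nonzero at $i=2k_1$ and at $i=2k_2+S$, which are at least $S$ apart. This is impossible, because $\phi$ vanishes outside the open interval $(0,S)$. □

**B.2. Proof of Property 2.** As $B\le1$, we have $l_i\ge l_{i-1}$. Suppose that $l_{i+1}/l_i>l_i/l_{i-1}$. Then $l=l_{i-1}l_{i+1}/l_i$ is a power of two in $(l_i,l_{i+1}]$, and
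$$lB(l)^4\le lB(l_{i+1})^4\le l\,l_i/l_{i+1}=l_{i-1}.$$
This contradicts the maximality of $l_i$. So the ratios $l_i/l_{i-1}$ are nonincreasing. At most $j$ of them exceed $1$, since $l_i\le2^j$.

If $l_i<2^j$, maximality also gives $2l_iB(2l_i)^4>l_{i-1}$, which is the last assertion. □

**B.3. Proof of Property 3.** On the lift of $\Delta_{jk}$ to $\mathbb R$ nearest to $x$, we have $|z-x|\le S2^{-j}d_{jk}(x)$. The first assertion follows from the vanishing moments of $\psi$ and from $\|\psi_{jk}\|_1\le C2^{-j/2}$.

Conversely, let $g\in\mathscr G_j(b_j^K,y)$. If $z\in\Delta_{jk}$, then $d_{jk}(y)\le1+2^j|z-y|$. Hence
$$|g^{(q)}(z)|\le CK2^{j(q-t)}(1+2^j|z-y|)^t,\qquad0\le q\le\lceil t\rceil .$$
Let $P$ be the Taylor polynomial of $g$ at $y$ of degree $\lceil t\rceil-1$. For $|z-y|\le2^{-j}$, Taylor's formula gives $|g(z)-P(z)|\le CK|z-y|^t$. For $|z-y|>2^{-j}$, the same bound holds separately for $g(z)$ and for each term of $P(z)$. □

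**B.4. Proof of Property 4.** Put $m=2^j$ and $X=K^{-1/t}(m^{2t+1}/n)^{1/(2t)}$, so that $n^{1/2}b_j^K(l)=(l/X)^t$.

If $X<1$, then $l_i=1$ for all $i$. If $X\ge1$, then by induction $l_i\le X$, and $l_i$ is the largest power of two not exceeding $\min\{m,\ l_{i-1}^\omega X^{1-\omega}\}$. A second induction gives

$$
l_i\le X^{1-\omega^i}\ \text{ if }X\ge1;\qquad l_i\ge2^{-1/(1-\omega)}X^{1-\omega^i}\ \text{ if }X^{1-\omega^i}\le m. \tag{16}
$$

Since $u_i=(1-\omega^i)/(4t)$, we have
$$\Big(\frac mn\Big)^{1/2}\Big(m^{1-D}X^{-(1-\omega^i)/2}\Big)^{1/(2i)}=K^{u_i/i}\,W_i(m),\qquad W_i(m)^{2i}=\frac{m^{\,i+1-D-(2t+1)u_i}}{n^{\,i-u_i}} .$$
As $u_i\le i\omega$, each $W_i$ is increasing, and $K^{u_i/i}$ lies between $1$ and $K$.

Let $\gamma_i$ be the $i$th fraction in (1), and let $m_*=n^{1/(2s+1-\gamma)}$. Then $m_*^{-s}=n^{-r}$, and substitution gives

$$
(m_*/n)^{1/2}=n^{-r}m_*^{\gamma/2},\qquad W_i(m_*)=n^{-r}\,m_*^{(\gamma-\gamma_i)(i-u_i)/(2i)}. \tag{17}
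$$

*Lower bound.* Take $j_n$ with $m\in[m_*,2m_*)$. For large $n$ we have $X\ge1$. All quantities in (17) are at least $n^{-r}$. The first part of (16) therefore gives $w_{n,j_n}(b_{j_n}^K)\ge cn^{-r}$.

*Upper bound.* By monotonicity we may assume that $K\ge1$. If $m\ge m_*$, we use $w_{n,j}\le Mm^{-s}$. If $m<m_*$ and $\gamma=0$, we use $w_{n,j}\le(m/n)^{1/2}$.

Suppose finally that $m<m_*$ and $\gamma>0$. Since $\gamma_i\to0$, there is an $i$ with $\gamma_i=\gamma$. With $u_0=0$, the sequence
$$(2t-2s+\gamma)u_q-q\gamma-(1-D),\qquad q\ge0,$$
is nonpositive and vanishes at $q=i$. Comparing the terms $q=i$ and $q=i-1$ gives $(2t-2s+\gamma)\omega^i\ge\gamma$, whence
$$(1-\omega^i)(2t-2s+\gamma)\le2t .$$
This shows that $X^{1-\omega^i}\le m$ when $m=m_*$. The inequality remains true for $m<m_*$, because the exponent of $m$ in $X^{1-\omega^i}$ is at least $(4t+2)/(4t+1)>1$. The second part of (16), with (17), now gives
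$$w_{n,j}(b_j^K)\le CW_i(m)\le CW_i(m_*)=Cn^{-r}. \qquad\square$$

## APPENDIX C: PROOFS OF THE DEVIATION INEQUALITIES

**C.1. Proof of Proposition 1.** Part $0$ of the sample has $2^{J+1}$ variables. As $J\ge5$,
$$P_f(\Omega_0^c)\le2^{J+2}e^{-J^2/2}\le2^{-J-2}.$$

Fix a level, a chain with $i$ terms and a block. Condition on parts $0,\dots,i-1$ of the sample, and suppose that $\Omega_0$ holds. Then (3) is a sum of at most $l_i$ independent terms, with means $\theta_{jk}^{2i}$ and with $|\theta_{jk}|\le3J$.

For a standard Gaussian variable $\zeta$, we have $H_{2i}(z)=E(z+\sqrt{-1}\,\zeta)^{2i}$ and $\|\zeta\|_q\le q^{1/2}$. Take $q=4J$. Since $i\le J$, the inequalities of Jensen and Minkowski give
$$\|H_{2i}(Z_{jk}(i))\|_q\le\big(3J+2(2iq)^{1/2}\big)^{2i}\le(9J)^{2i}.$$

For independent variables $X_k$ and $q\ge2$, symmetrization and Khintchine's inequality give
$$\Big\|\sum(X_k-EX_k)\Big\|_q\le2q^{1/2}\Big(\sum\|X_k\|_q^2\Big)^{1/2}.$$
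By Markov's inequality, (9) therefore fails with conditional probability at most
$$\big(4J^{1/2}(9J/\lambda)^{2i}\big)^{4J}\le2^{-4J}.$$

There are at most $4^J$ choices of level, chain and block. Hence $P_f(\Omega^c)\le2^{-J-2}+2^{-2J}\le1/(2n)$. □

**C.2. Proof of Proposition 3.** If $p=1$, then $\nu_v=\nu$ and there is nothing to prove. Suppose that $D<1$ and $pm\ge\Lambda m^D$.

The cells $C_k=\{y:k(y)=k\}$ partition $\mathbb T$, and $C_k\subset\Delta_{jk}$ by Property 1. Call $C_k$ *marked* if $|v_k|>h/2$. The cells are marked independently with probability $p$. So $\nu_v(E)$ has mean $\nu(E)$, and

$$
\operatorname{Var}\nu_v(E)\le p^{-1}\sum_k\nu(C_k)^2\le\frac{SV^2}{pm}\le\frac{SV^2}{\Lambda}. \tag{18}
$$

This proves (i) for large $\Lambda$.

*Short arcs.* Let $C_1=4eVS(S+2)/\eta$, and choose $\delta\le\eta/4$ with $C_1\delta^{(1-D)/2}\le1$. We show that, with probability at least $1-\eta/2$,

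$$
\nu_v(\Delta)\le\eta|\Delta|^D/4\quad\text{for all dyadic arcs with }|\Delta|\le\delta. \tag{19}
$$

If $|\Delta|\le1/m$, then $\nu_v(\Delta)\le V|\Delta|/p\le V|\Delta|^D/\Lambda$, which suffices for large $\Lambda$.

If $|\Delta|>1/m$, the arc meets at most $(S+2)m|\Delta|$ cells. The number $N_\Delta$ of marked cells among them is binomial, and $\nu_v(\Delta)\le VSN_\Delta/(pm)$. So the inequality in (19) can fail only if
$$N_\Delta>z:=\frac{\eta pm|\Delta|^D}{4VS}\ge\frac{\eta\Lambda}{4VS}.$$
Take $\Lambda$ so large that $z(1-D)\ge4$. By Chernoff's bound, this event has probability at most
$$(e\,\mathbb EN_\Delta/z)^z\le(C_1|\Delta|^{1-D})^z\le|\Delta|^{z(1-D)/2}\le|\Delta|^2 .$$
The sum of $|\Delta|^2$ over the dyadic arcs of length at most $\delta$ is at most $2\delta\le\eta/2$. This proves (19).

Any arc with $|\Delta|\le\delta/2$ is covered by two dyadic arcs of length at most $2|\Delta|$. Under (19) it therefore satisfies $\nu_v(\Delta)\le\eta|\Delta|^D$.

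*Long arcs.* Divide $\mathbb T$ into $L=\lceil8V/(\eta\delta)\rceil$ equal arcs $P_1,\dots,P_L$. For every arc $\Delta$,
$$\nu_v(\Delta)\le\nu(\Delta)+\frac{2V}L+\sum_{q=1}^L|\nu_v(P_q)-\nu(P_q)| .$$
By (18), the last sum has mean at most $LV(S/\Lambda)^{1/2}$. For large $\Lambda$ it is thus at most $\eta\delta/4$ with probability at least $1-\eta/2$. In that case every arc with $|\Delta|>\delta/2$ satisfies
$$\nu_v(\Delta)\le\nu(\Delta)+\eta\delta/2\le\nu(\Delta)+\eta|\Delta|^D .$$
This proves (ii). □
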